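# An Elementary Proof for Elementary Estimators of Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a two-step proof of the main theorem of Yang, Lozano and Ravikumar on elementary estimators for sparse graphical models. A spurious coordinate of the estimate can always be deleted without violating the constraint, so an optimal solution has none. On the remaining coordinates the triangle inequality suffices. The proof needs neither the cone argument of the original analysis nor the soft-thresholding formula, and it yields the best possible constants. We also show that the final clause of the original theorem is false as printed when the tuning parameter is large. We prove it in its exact range of validity, together with a version that holds for every admissible tuning parameter.

## 1 Introduction

A Markov random field describes a joint distribution through a graph whose missing edges record conditional independences [1]. When variables outnumber observations, one usually assumes that the graph is sparse and fits the model by $\ell_1$-regularized likelihood (see [2] for the Gaussian case). Yang, Lozano and Ravikumar [3] introduced a cheaper method: compute a rough estimate of the parameter from the sample moments, then take the vector of least $\ell_1$ norm in an $\ell_\infty$ ball around it. Their main result, [3, Theorem 1], turns entrywise accuracy of the rough estimate into error bounds and support recovery. Their proof of the error bounds follows the pattern used for decomposable regularizers [4].

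Shorter arguments are available from the theory of thresholding, since the solution of this program is a soft-thresholded vector. Donoho [5] showed that, under noise bounded by the threshold, soft-thresholding never overestimates the magnitude of a coordinate. Belloni et al. [6, Theorem 2.10(ii)] obtain the $\ell_q$ bound $2k^{1/q}\lambda$ and the absence of false positives for a $k$-sparse vector of means thresholded at level $\lambda$. Liang and Ma [7, Lemma E.1] give a recent proof of the underlying coordinatewise inequality, and [8, Chapter 2] treats hard thresholding. For graphical models, Fattahi and Gómez [9, 10] prove analogous guarantees for $\ell_0$ versions of the program.

This leads to the question we address: *"How much does one need to know about the minimizer in order to prove the theorem?"* One fact beyond feasibility is enough: none of its non-zero coordinates can be deleted without leaving the feasible set. There is no need to decompose the program, to solve it, or to compare its value with that of the true parameter. The resulting proof, in Appendix A, takes a few lines and cites nothing. It applies equally to the group-sparse estimator whose analysis was left for future work in [3, Appendix E].

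## 2 Background and Problem Setup

Let $X^{(1)},\dots,X^{(n)}$ be samples from the member $\theta=\theta^*\in\mathbb R^d$ of an exponential family

$$\mathbb P(X;\theta)=\exp\{\langle\theta,\phi(X)\rangle-A(\theta)\},\tag{1}$$

and let $\widehat\phi=\frac1n\sum_{i=1}^n\phi(X^{(i)})$. A *backward map* sends moments to canonical parameters. The exact map may be intractable or undefined at $\widehat\phi$, so [3] works with a proxy $\mathcal B^*$. We assume nothing about the proxy, and write its value and its error as

$$b:=\mathcal B^*(\widehat\phi)\in\mathbb R^d,\qquad \delta:=\|\theta^*-b\|_\infty .$$

For $\lambda_n\ge0$, the estimator of [3] is defined as follows.

**Elem-GM Estimation:**

$$\underset{\theta\in\mathbb R^d}{\text{minimize}}\ \|\theta\|_1\qquad\text{s.t.}\quad\|\theta-b\|_\infty\le\lambda_n.\tag{2}$$

The feasible set is non-empty and compact, so an optimal solution exists. There is one structural condition.

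**(C-Sparsity)** The support $S=\{i:\theta_i^*\ne0\}$ has $k$ elements.

Under (C-Sparsity) and $\lambda_n\ge\delta$, Theorem 1 of [3] makes three assertions about the solution $\widehat\theta$:

1. Its $\ell_\infty$, $\ell_2$ and $\ell_1$ errors are at most $2\lambda_n$, $4\sqrt k\lambda_n$ and $8k\lambda_n$, respectively.
2. Its support is contained in $S$.
3. Its support contains $S$ if $\min_{s\in S}|\theta_s^*|\ge3\delta$.

## 3 Statistical Guarantees by Coordinate Deletion

We prove the theorem in the following sharper form.

**Theorem 1.** *Assume* (C-Sparsity) *and $\lambda_n\ge\delta$, and let $\widehat\theta$ be an optimal solution of* (2).

*(A) The error satisfies*

$$\|\widehat\theta-\theta^*\|_\infty\le\lambda_n+\delta,\qquad \|\widehat\theta-\theta^*\|_2\le\sqrt k\,(\lambda_n+\delta),\qquad \|\widehat\theta-\theta^*\|_1\le k\,(\lambda_n+\delta).$$

*(B) We have $\widehat\theta_i=0$ whenever $\theta_i^*=0$, and $\widehat\theta_i\ne0$ whenever $|\theta_i^*|>\lambda_n+\delta$.*

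**Remarks.** Since $\lambda_n+\delta\le2\lambda_n$, part (A) gives assertion 1 with constants $2,2,2$ in place of $2,4,8$. The first half of (B) is assertion 2.

As for assertion 3, part (B) shows that the support of $\widehat\theta$ equals $S$ under either of these conditions:

- $\min_{s\in S}|\theta_s^*|\ge3\delta$, as printed in [3], and either $\lambda_n=\delta$ or $\delta\le\lambda_n<2\delta$;
- $\min_{s\in S}|\theta_s^*|\ge3\lambda_n$, with any $\lambda_n\ge\delta$.

Indeed, if $\lambda_n>0$, the stated lower bound exceeds $\lambda_n+\delta$ in both cases. If $\lambda_n=0$, then $\lambda_n+\delta=0<|\theta_s^*|$ for all $s\in S$.

Some restriction on $\lambda_n$ in assertion 3 is unavoidable, because a large $\lambda_n$ makes the zero vector feasible. The next result shows that our restriction is exact, and that nothing is lost in Theorem 1.

**Proposition 1.** *For each $k\ge1$, the following occur for an Ising model with $k$ edges, with $\mathcal B^*$ the exact backward map and a sample of positive probability.*

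*(i) For any $c\in[0,1]$, there is an instance with $\lambda_n>0$ and $\delta=c\lambda_n$ in which $\widehat\theta=0$ and $|\theta_s^*|=\lambda_n+\delta$ for all $s\in S$. Hence all three bounds in (A) are attained, and the strict inequality in (B) is necessary.*

*(ii) For any $r\ge2$, there is an instance with $\lambda_n=r\delta>0$ in which $\widehat\theta=0$ and $|\theta_s^*|=3\delta$ for all $s\in S$. Hence assertion 3 can fail at every ratio $\lambda_n/\delta\ge2$.*

**Comparison with related work.** The triangle inequality for the $\ell_\infty$ error is already the first step in [3] and [10]. The simplification lies in what is needed beyond it.

- *The cone argument* of [3, Appendix A] sets $\Delta=\widehat\theta-\theta^*$ and derives $\|\Delta_{S^c}\|_1\le\|\Delta_S\|_1$ from decomposability. It then applies the Hölder and Cauchy–Schwarz inequalities and solves a quadratic inequality for the error. It does not address assertions 2 and 3. Deletion gives $\Delta_{S^c}=0$ at once, which makes all of these steps unnecessary.
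- *The thresholding argument* splits (2) into scalar programs, solves them to get $\widehat\theta_i=\operatorname{sign}(b_i)(|b_i|-\lambda_n)_+$, and then analyzes this formula. For example, [7] proves $|\Delta_i|\le\min\{|\theta_i^*|,2\lambda_n\}$ in three cases. Deletion needs neither the formula nor this shrinkage inequality.
- *The comparison argument* of [10, Theorem 2], for a time-varying $\ell_0$ program, splits the problem by coordinates and compares objective values with those of $\theta^*$. It excludes false positives after first excluding false negatives under a minimum signal condition. Deletion excludes them directly.

The saving is large relative to [3] and modest relative to thresholding. A reader who already has the closed form can read $\widehat\theta_{S^c}=0$ from it, and then what we save is the derivation of that form. The observation that $|b_i|\le\lambda_n$ off the support is standard in the thresholding literature [5, 8], and the bounds with $2\lambda_n$ in place of $\lambda_n+\delta$ are known [6]. Our contribution is to apply that observation directly to the constraint, and to correct assertion 3.

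## 4 Guarantees for Gaussian and Discrete Graphical Models

The proof uses only one property of the objective: it strictly decreases when a non-zero coordinate is set to zero. The same reasoning therefore applies to groups of coordinates, whether or not a formula for the minimizer is available.

Let $\mathcal G$ be a family of disjoint non-empty subsets of $\{1,\dots,d\}$. Let $2\le\alpha\le\infty$ and $1/\alpha+1/\alpha^*=1$.

**Group Elem-GM Estimation:**

$$\underset{\theta\in\mathbb R^d}{\text{minimize}}\ \sum_{G\in\mathcal G}\|\theta_G\|_\alpha\qquad\text{s.t.}\quad\max_{G\in\mathcal G}\|\theta_G-b_G\|_{\alpha^*}\le\lambda_n.\tag{3}$$

This program covers the three model-specific estimators of [3]. Singleton groups on the off-diagonal entries of a precision matrix give Elem-GGM. Singleton groups on the pairwise parameters of a discrete model give Elem-DMRF. One group for each pair of nodes gives the group-sparse estimator of [3, Appendix E]. Coordinates outside all groups do not enter (3), and we make no claim about them.

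**(C-GroupSparsity)** Exactly $k$ groups $G\in\mathcal G$ have $\theta_G^*\ne0$.

**Corollary 1.** *Assume* (C-GroupSparsity) *and $\lambda_n\ge\delta_{\mathcal G}:=\max_{G\in\mathcal G}\|\theta_G^*-b_G\|_{\alpha^*}$. Let $\widehat\theta$ be any optimal solution of* (3), *and put $\Delta=\widehat\theta-\theta^*$ and $\eta=\lambda_n+\delta_{\mathcal G}$. Then*

$$\max_{G\in\mathcal G}\|\Delta_G\|_{\alpha^*}\le\eta,\qquad \Big(\sum_{G\in\mathcal G}\|\Delta_G\|_2^2\Big)^{1/2}\le\sqrt k\,\eta,\qquad \sum_{G\in\mathcal G}\|\Delta_G\|_\alpha\le k\,\eta.$$

*Moreover, $\widehat\theta_G=0$ whenever $\theta_G^*=0$, and $\widehat\theta_G\ne0$ whenever $\|\theta_G^*\|_{\alpha^*}>\eta$.*

Like the original theorem, these statements are deterministic. Any high-probability bound on $\delta$ or $\delta_{\mathcal G}$ for a particular proxy gives a convergence rate when it is used as $\lambda_n$.

## Appendix

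## A Proof of Theorem 1

If $i\notin S$, then $|0-b_i|=|\theta_i^*-b_i|\le\lambda_n$. Resetting $\widehat\theta_i$ to zero therefore preserves feasibility and lowers the objective by $|\widehat\theta_i|$. By optimality, $\widehat\theta_i=0$.

If $i\in S$, then

$$|\widehat\theta_i-\theta_i^*|\le|\widehat\theta_i-b_i|+|b_i-\theta_i^*|\le\lambda_n+\delta.\tag{4}$$

Thus $\widehat\theta-\theta^*$ has at most $k$ non-zero entries, each of magnitude at most $\lambda_n+\delta$, which gives (A). The first step is the first half of (B), and (4) rules out $\widehat\theta_i=0$ when $|\theta_i^*|>\lambda_n+\delta$. ∎

## B Proof of Proposition 1

Take the Ising model on $k$ disjoint edges: $X\in\{-1,1\}^{2k}$ and $\phi_j(X)=X_{2j-1}X_{2j}$ for $j=1,\dots,k$. Here $\mathbb E_\theta[\phi_j]=\tanh\theta_j$, so the exact backward map is $\operatorname{artanh}$ in each coordinate.

Let the sample consist of two copies of $(1,1,\dots,1)$ and one copy of $(1,-1,\dots,1,-1)$. It has positive probability under every parameter. For all $j$ it gives $\widehat\phi_j=1/3$, and hence $b_j=\beta:=\operatorname{artanh}(1/3)>0$.

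Set $\theta_j^*=\beta+t$ for all $j$, where $t\ge0$, so that $\delta=t$. Whenever $\lambda_n\ge\beta$, the zero vector is feasible and is therefore the unique optimal solution.

For (i), take $\lambda_n=\beta$ and $t=c\beta$. Then $\theta_j^*=\lambda_n+\delta$.

For (ii), take $t=\beta/2$ and $\lambda_n=r\beta/2\ge\beta$. Then $\theta_j^*=3\delta$. ∎

## C Proof of Corollary 1

If $\theta_G^*=0$, then $\|b_G\|_{\alpha^*}\le\lambda_n$. Since the groups are disjoint, resetting $\widehat\theta_G$ to zero preserves feasibility and lowers the objective by $\|\widehat\theta_G\|_\alpha$. Hence $\widehat\theta_G=0$.

For each of the other $k$ groups, $\alpha^*\le2\le\alpha$ gives

$$\|\Delta_G\|_\alpha\le\|\Delta_G\|_2\le\|\Delta_G\|_{\alpha^*}\le\|\widehat\theta_G-b_G\|_{\alpha^*}+\|b_G-\theta_G^*\|_{\alpha^*}\le\eta .$$

The three bounds follow by taking the maximum, the sum of squares and the sum over these groups. The same display rules out $\widehat\theta_G=0$ when $\|\theta_G^*\|_{\alpha^*}>\eta$. ∎
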